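# Direction-of-arrival support recovery for random-phase sources with a nearly linear number of random antennas

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many antennas a random linear array needs to locate $K$ sources on a grid of $N$ directions. Weng and Wang give a sufficient number of order $K\log N$. For $K\ge N^{\varepsilon}$ we reduce this to $O(K(\log\log N)^3)$. The support is arbitrary but fixed before the array is drawn. The sources must have independent uniform phases, and amplitudes that are polynomially bounded and exceed an explicit threshold. With one snapshot and constant signal-to-noise ratio, the result covers $K=N^\alpha$ for $2/3<\alpha<1$. A bounded number of snapshots covers every fixed $0<\alpha<1$. In these regimes every array needs $\Omega(K)$ antennas. We also show that the antenna positions matter: if they are drawn from the half-wavelength grid, then $(1-o(1))K\log K$ antennas are necessary when $K+1$ divides $N$ and the dynamic range is at least $K^2$. The main tool is a bound for random Fourier matrices. For any $K$ integer frequencies, $O(K(\log\log K)^3)$ independent uniform samples give smallest singular value $K^{1/2-o(1)}$ with high probability.**

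## I. Introduction

An array that estimates directions of arrival (DOA) needs a large aperture for resolution, while its cost grows with the number of antennas. When there are few sources, compressive sensing suggests scattering a small number of antennas at random over the aperture. After the bearing space is divided into $N$ cells, locating $K$ sources becomes a support recovery problem with a Fourier measurement matrix.

Weng and Wang [1] studied this problem under the $\ell_2$ support error of [2]. When the smallest amplitude $\theta_{\min}$ is constant, their necessary number of antennas is essentially $K$ and their sufficient number is $\Theta(K\log(N-K))$. They regard uniformly placed antennas as equivalent to randomly chosen rows of the discrete Fourier transform (DFT) matrix.

For Gaussian matrices the corresponding gap is closed: $\Theta(K)$ measurements are necessary and sufficient when $K=N^\alpha$ [3], [4]. The Fourier results are weaker. A fixed signal is recovered from $O(K\log N)$ noiseless samples [5], [6], and $O(K\log K\log(N/K))$ random DFT rows give the restricted isometry property [7]. Even for a known support, the standard conditioning guarantee requires order $K\log K$ independent samples [8], [9]. For DFT rows this logarithm is forced by a coupon collector argument [5], [10]. It has been removed for noiseless signals with random support at linear sparsity [11]. We know of no published guarantee for noisy recovery of an arbitrary support from $o(K\log K)$ independent Fourier samples.

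We show that, for sources with random phases, almost all of the logarithm in [1] can be removed. Under the sparsity and amplitude conditions (2) below, $O(K(\log\log N)^3)$ antennas suffice. For $K\le N^{1-\varepsilon}$ this is within a factor $(\log\log N)^3$ of the best possible for any array. Random DFT rows can require $K\log K$ antennas on the same signal class, so the two ensembles are not equivalent. Our estimator begins with an exhaustive search, and we make no claim about its running time.

The property that separates the circle from the grid is an inequality of Nazarov [12]. We combine it with a concentration lemma proved by Talagrand's method of induction on coordinates [13], and with a graph-shattering step in the spirit of Beck [14]. The determinant count in Lemma IV.4 is standard in online least squares. The subsampling device in Lemma IV.6 resembles arguments used for random Cayley graphs [15].

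Section II sets up the model. Section III gives the lower bounds. Section IV proves the singular value bound and deduces the sufficient condition, and Section V concludes.

## II. Problem Formulation

Write $e(x)=\exp(2\pi i x)$ and $\mathbb T=\mathbb R/\mathbb Z$. Antenna $m$ is placed $d_m$ half-wavelengths from the origin. As in [1], the positions $d_1,\dots,d_M$ are independent and uniform on $[0,N]$. With $t_m=d_m/N$, the measurement matrix is, up to a known phase in each row,
$$A_{m,n}=e(nt_m),\qquad 1\le m\le M,\quad 0\le n<N .$$
We call this the *continuous array*. In the *on-grid array*, the $d_m$ are instead uniform on $\{0,\dots,N-1\}$, so that $A$ consists of random DFT rows.

We observe $J$ snapshots,
$$Y=A\Theta+Z,\qquad \Theta\in\mathbb C^{N\times J}, \tag{1}$$
where $Z$ has independent $\mathcal{CN}(0,1)$ entries. The number $J$ is fixed, and $J=1$ is the setting of [1]. The nonzero rows of $\Theta$ form a set $S$ of known size $K$, and $\mathbf s$ lists $S$ in increasing order.

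The support $S$ is arbitrary. The moduli of the entries in its rows are arbitrary unknown numbers in $[\theta_{\min},\theta_{\max}]$. Their phases are independent and uniform, and are independent of the array and the noise. This assumption on the phases is not made in [1].

Recovery is *reliable* if $\mathbb E\|\hat{\mathbf s}-\mathbf s\|^2\to0$ as $N\to\infty$, uniformly over supports and moduli. The expectation is over the array, the phases and the noise. Estimators need not be unbiased. Reliability implies $\mathbb P(\hat{\mathbf s}\ne\mathbf s)\to0$.

Our sufficient condition holds when, for some fixed $0<\varepsilon<1$,
$$K\ge N^{\varepsilon},\qquad \frac{N^{\varepsilon}}{\sqrt K}\Big(\frac NK\Big)^{1/J}\le\theta_{\min}\le\theta_{\max}\le N^{1/\varepsilon}. \tag{2}$$
If $\theta_{\min}=\Theta(1)$, $K=N^\alpha$ and $\theta_{\max}$ is polynomial in $N$, then (2) holds for small $\varepsilon$ whenever $\alpha>2/(J+2)$.

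We write $A_U$ for the columns indexed by $U$, and $\preceq$ for the positive semidefinite order. An event has *overwhelming probability* if it fails with probability $O(K^{-b})$ for every fixed $b$.

## III. Necessary Condition

The first bound is the usual Fano argument, as in [3].

**Theorem III.1.** *Let $K\le N^{1-\varepsilon}$ and $\theta_{\min}\le N^{1/\varepsilon}$. For any array chosen independently of the signal, reliable recovery requires $M\ge cK$ for large $N$, where $c=c(\varepsilon,J)>0$.*

*Proof:* Take $S$ uniformly at random, with all moduli equal to $\theta_{\min}$. Given $A$, each entry of $Y$ has second moment $1+K\theta_{\min}^2$. Hence $I(S;Y\mid A)\le MJ\log(1+K\theta_{\min}^2)=O(M\log N)$. By Fano's inequality, this information must be at least $(1-o(1))\log\binom NK\ge(1-o(1))\varepsilon K\log N$. ■

The on-grid array needs more antennas. The proof adapts the Dirac comb example of [5], [10] to random phases.

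**Theorem III.2.** *Let $K\to\infty$, let $K+1$ divide $N$, and let $\theta_{\max}\ge K^2\theta_{\min}$. Suppose the on-grid array has $M\le(1-c)K\log K$ antennas for a fixed $c>0$. Then every estimator has worst-case error probability at least $1/2-o(1)$, even without noise.*

*Proof:* Use only the directions $kN/(K+1)$, labelled by $k=0,\dots,K$. Define two priors $H_0$ and $H_1$, independently for each snapshot. Under $H_i$, coordinate $i$ has modulus $\theta_{\min}$ and uniform phase, coordinate $1-i$ is zero, and coordinates $2,\dots,K$ are independent $\mathcal{CN}(0,K^2\theta_{\min}^2)$. With probability $1-O(1/K)$, all nonzero moduli lie in $[\theta_{\min},K^2\theta_{\min}]$. Up to this error, the priors are mixtures of signals in our class, and their supports differ.

By the coupon collector theorem, with probability $1-o(1)$ some residue $x$ modulo $K+1$ is missed by all the $d_m$. The vector $w_k=e(-kx/(K+1))$ then satisfies $Aw=0$.

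Under $H_0$, replace each snapshot $\theta$ by $\theta-\theta_0w$. This leaves the data unchanged. Coordinate $0$ becomes zero, and coordinate $1$ acquires modulus $\theta_{\min}$ and a uniform phase. Given that phase, the Gaussian coordinates are shifted by a vector of norm at most $\sqrt K\theta_{\min}$. The new law is therefore within total variation distance $O(K^{-1/2})$ of $H_1$. So the laws of the data under $H_0$ and $H_1$ are at distance $o(1)$. ■

## IV. Sufficient Condition

From now on the array is continuous. We first bound the smallest singular value of $A_S$ for a fixed set $S$, and then treat the unknown support.

### A. Conditioning on a fixed support

Let $S$ be any set of $K$ integers. For $t\in\mathbb T$ and a finite set $E\subset\mathbb T$, put
$$a(t)=K^{-1/2}\big(e(-nt)\big)_{n\in S},\qquad G_E=\sum_{t\in E}a(t)a(t)^* .$$
Then $\|a(t)\|=1$, $K\int aa^*\,dt=I$, and $A_S^*A_S=KG_{\{t_1,\dots,t_M\}}$.

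A *batch of intensity $m$* is a uniform Poisson process on $\mathbb T$ with $mK$ points on average. Its matrix $G$ has mean $mI$. A rotation of $\mathbb T$ preserves the law of a batch and multiplies all the $a(t)$ by one unitary matrix. Throughout, $K$ is large and
$$h=\log\log K,\qquad \iota=\log^3K .$$

We use two known results.

*Nazarov's inequality* [12]. There is an absolute constant $C_0$ such that every trigonometric polynomial $f$ with at most $K$ terms, and arbitrary integer frequencies, satisfies
$$\int_{\mathbb T\setminus E}|f|^2\ge e^{-C_0K|E|}\int_{\mathbb T}|f|^2 \tag{3}$$
for every measurable $E\subset\mathbb T$ of measure $|E|\le 2/3$.

*Matrix Chernoff inequalities* [8]. Let $X$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $1$, with $\mathbb EX=\mu I$. Then
$$\mathbb P(\lambda_{\min}(X)\le\mu/2)\le de^{-\mu/8},\qquad \mathbb P(\lambda_{\max}(X)\ge x)\le de^{(e-1)\mu-x}. \tag{4}$$
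These extend to Poisson sums by binomial approximation.

**Lemma IV.1.** *Let $t\in\mathbb T$ and $\kappa>0$, and let $\omega$ be a batch of intensity $4j$, where $j$ is a positive integer. Then $a(t)a(t)^*\preceq\kappa I+G_\omega$ with probability at least $1-2^{-j}$.*

*Proof:* The stated inequality is equivalent to $\chi\le1$, where $\chi=a(t)^*(\kappa I+G_\omega)^{-1}a(t)$. Let $j=1$. We always have $\sum_{t'\in\omega}a(t')^*(\kappa I+G_\omega)^{-1}a(t')\le K$. By the Sherman–Morrison formula, Mecke's formula and rotation invariance, the left side has mean $4K\,\mathbb E[\chi/(1+\chi)]$. Thus $\mathbb P(\chi>1)\le1/2$. For general $j$, split $\omega$ into $j$ independent batches. ■

The next lemma turns a bound in expectation into a tail bound, at the price of slightly more antennas.

**Lemma IV.2.** *Let $\nu$ be a bounded measurable function of finite sets with $\nu(\omega)-1\le\nu(\omega\cup\{t\})\le\nu(\omega)$. Let $\omega'$ and $\omega$ be batches of intensities $\mu$ and $\mu/(1-\gamma)$, where $0<\gamma<1$. Then, for $r\ge0$,*
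$$\mathbb P\big(\nu(\omega)\ge\mathbb E\nu(\omega')+r\big)\le e^{-\gamma r}.$$

*Proof:* Put $\Phi=(1-\gamma)^\nu$. Consider finitely many independent slots $y_i$, each either empty or holding a uniform point. Obtain $x_i$ from $y_i$ by emptying the slot with probability $\gamma$.

Fix all slots but one. Then $\Phi(y)=\Phi(\emptyset)(1+d(y))$ with $0\le d\le\gamma/(1-\gamma)$. In this range $1/(1+d)\le1-(1-\gamma)d$. Therefore
$$\mathbb E\Phi(x)\cdot\mathbb E\frac1{\Phi(y)}\le\big(1+(1-\gamma)\mathbb Ed\big)\big(1-(1-\gamma)\mathbb Ed\big)\le1 .$$
That is, the arithmetic mean over $x$ is at most the harmonic mean over $y$.

Taking a harmonic mean in one slot preserves the bounds $\Phi(\emptyset)\le\Phi(y)\le\Phi(\emptyset)/(1-\gamma)$ in every other slot. By induction, the inequality holds for all slots together. Passing to the Poisson limit and using Jensen's inequality gives
$$\mathbb E(1-\gamma)^{-\nu(\omega)}\le1/\mathbb E(1-\gamma)^{\nu(\omega')}\le(1-\gamma)^{-\mathbb E\nu(\omega')}.$$
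Markov's inequality finishes the proof. ■

We next transfer (3) to a finite reservoir of positions. Only a small part of the reservoir will carry antennas.

**Lemma IV.3.** *Let $\Omega$ be a batch of intensity $\iota$, and let $1\le k\le\log K$ be an integer. With overwhelming probability, $\frac\iota2I\preceq G_\Omega\preceq2\iota I$ and*
$$G_{\Omega\setminus D}\succeq e^{-C_0k}\iota^{-2}I\quad\text{for all }D\subset\Omega\text{ with }|D|\le k\iota/40. \tag{5}$$

*Proof:* The first assertion follows from (4). For the second, let $G_1,G_2$ be the matrices of two independent batches of intensity $\iota/4$.

The matrix $aa^*$, acting as a derivation on $\bigwedge^k\mathbb C^K$, is an orthogonal projection. Sum these projections over the first batch. The sum has mean $(k\iota/4)I$, and its least eigenvalue is the sum of the $k$ least eigenvalues of $G_1$. Let $W$ be the span of the eigenvectors of $G_1$ with eigenvalue below $1$. By (4), $\dim W<k$ except with probability $K^ke^{-k\iota/32}$. Also $\|G_2\|\le k\iota$ except with probability $Ke^{-k\iota/2}$.

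Put $x=e^{-C_0k}/k$. For a unit vector $v$, let $\varphi(t)=\min(|a(t)^*v|^2/x,1)$. Then $K\int\varphi\ge k$. This is clear if $\{\varphi=1\}$ has measure at least $k/K$, and otherwise it follows from (3). The Laplace transform of a Poisson sum now gives
$$\mathbb P(v^*G_2v<x)\le e\cdot\exp\Big(-\frac{\iota K}4\int(1-e^{-\varphi})\Big)\le e^{1-k\iota/8}.$$
Condition on $G_1$ and apply this to a net of the unit sphere of $W$ with mesh $\sqrt{x/(4k\iota)}$. The net has $\exp(O(k^2+k\log\iota))=e^{o(k\iota)}$ points. We obtain $w^*G_2w\ge x\|w\|^2/4$ for all $w\in W$. The total failure probability so far is at most $e^{-k\iota/40}$.

Let $v=w+w'$ be a unit vector with $w\in W$ and $w'\perp W$, and put $g=v^*(G_1+G_2)v$. Then $\|w'\|^2\le g$ and $\frac12\sqrt x\|w\|\le\sqrt g+\sqrt{k\iota g}$. Hence $g\ge x/(17k\iota)\ge e^{-C_0k}\iota^{-2}$.

Thus a batch of intensity $\iota/2$ violates the lower bound in (5) with probability at most $e^{-k\iota/40}$. Keeping each point of $\Omega$ with probability $1/2$ produces such a batch. If some $D$ violates (5), this batch avoids $D$ with probability at least $2^{-k\iota/40}$. So (5) fails with probability at most $(2/e)^{k\iota/40}$. ■

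Fix a finite set $\Omega$ and numbers $\kappa,\lambda\in(0,1]$ and $T>1$. Put $B_\omega=\kappa I+G_\omega/\lambda$. A *round with parameters $(\mu,\gamma,p)$* independently draws a batch $\omega$ of intensity $\mu/(1-\gamma)$ and a subset $\tilde\omega\subset\Omega$ that contains each point independently with probability $p$. A point $t\in\Omega$ *survives* the round unless
$$a(t)a(t)^*\preceq8T^2(B_\omega+G_{\tilde\omega}). \tag{6}$$
Survivors are the positions at which the new samples do not control the signal.

For $E\subset\Omega$, let $\nu_E(\omega)$ be the number of positive eigenvalues of $G_E-TB_\omega$. Let $\bar\nu_E$ be its mean over a batch of intensity $\mu$.

**Lemma IV.4.** *For fixed $E\subset\Omega$ and $u>0$, with probability at least $1-2e^{-u}$ the number of survivors in $E$ is at most*
$$\frac2p\left[u+\Big(\bar\nu_E+\frac u\gamma\Big)\frac{\log(1+|E|/\kappa)}{\log T}\right]. \tag{7}$$

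*Proof:* By interlacing, $\nu_E$ satisfies the hypothesis of Lemma IV.2. So $\nu_E(\omega)\le\bar\nu_E+u/\gamma$ except with probability $e^{-u}$. Fix such an $\omega$.

Put $w_t=B_\omega^{-1/2}a(t)$. The matrix $\sum_{t\in E}w_tw_t^*$ has exactly $\nu_E(\omega)$ eigenvalues above $T$. Write $w_t=w_t'+w_t''$, where $w'_t$ is the projection onto the corresponding eigenspace. Then $\sum_{t\in E}w_t''w_t''^*\preceq TI$.

Go through $E$ in a fixed order, revealing membership in $\tilde\omega$ one point at a time. Let $H_t$ be $I$ plus the sum of $w'w'^*$ over the previously selected points. Call $t$ *new* if $w_t'^*H_t^{-1}w_t'>T$. If $t$ is not new, then
$$w_t'w_t'^*\preceq TH_t\preceq T\Big((1+2T)I+2\sum_{t'\in\tilde\omega}w_{t'}w_{t'}^*\Big).$$
Together with $w_tw_t^*\preceq2w_t'w_t'^*+2TI$, this gives (6). So every survivor is new.

Each selected new point multiplies $\det H_t$ by more than $T$, and the determinant never exceeds $(1+|E|/\kappa)^{\nu_E(\omega)}$. Hence at most $s=\nu_E(\omega)\log(1+|E|/\kappa)/\log T$ new points are selected. Whether a point is new is decided before its coin is tossed. The probability of seeing $q$ new points is therefore at most $\mathbb P(\mathrm{Bin}(q,p)\le s)\le e^{s-pq/2}$. This is at most $e^{-u}$ for $q\ge2(s+u)/p$. ■

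Call $(m,\lambda,\delta)$ *admissible* if, for a batch of intensity $m$, the expected number of eigenvalues of $G$ below $\lambda$ is at most $\delta K$. Let $\Pi$ project onto the corresponding eigenvectors. Since $\operatorname{tr}\Pi=K\int\|\Pi a\|^2$, rotation invariance shows that admissibility is equivalent to
$$\mathbb E\|\Pi a(t)\|^2\le\delta\quad\text{for every }t. \tag{8}$$

In coupon collecting, multiplying $\log(1/\delta)$ by $5/4$ requires multiplying the intensity by $5/4$. The next lemma does it at much lower cost. We break the surviving positions into small, weakly interacting clusters, and then use (5) to show that no signal can hide in one cluster.

**Lemma IV.5.** *There is an absolute constant $C_1$ with the following property. Fix $0<\beta\le1/10$ and $b\ge1$, and let $K$ be large in terms of $\beta$ and $b$. Suppose that $(m,\lambda,\delta)$ is admissible, $\lambda\le1$, and $K^{-b}\le\delta\le e^{-h^2}$. Then*
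$$\Big(\frac m{1-1/h}+C_1h^2,\ \lambda\delta^{\beta},\ \delta^{5/4}\Big)$$
*is admissible.*

*Proof:* Set
$$\Lambda=\log\frac1\delta,\quad\kappa=\delta^\beta,\quad T=\kappa^{-1/4},\quad\Delta=\log^7K,\quad k=\lceil960\Lambda/h\rceil .$$
Since $\Lambda\ge h^2$, every fixed power of $\log K$ is $\delta^{-o(1)}$ and is smaller than $T$. Also $k\le\log K$. Draw a reservoir $\Omega$ and condition on it, assuming the conclusions of Lemma IV.3. In particular, $|\Omega|=\operatorname{tr}G_\Omega\le2\iota K$.

The matrix $Q(t,t')=a(t)^*G_\Omega^{-1}a(t')$ is the orthogonal projection of $\mathbb C^\Omega$ onto the vectors $(a(t)^*v)_{t\in\Omega}$. Hence $\sum_{t'}|Q(t,t')|^2\le1$. Put $\eta=e^{-C_0k}\iota^{-3}/2=\delta^{o(1)}$. By (5), $G_D\preceq(1-\eta)G_\Omega$ for $|D|\le k\iota/40$. Equivalently,
$$\|Q_{D\times D}\|\le1-\eta\qquad\text{whenever }|D|\le k\iota/40. \tag{9}$$
Form a graph on $\Omega$ by joining distinct points $t,t'$ when $|Q(t,t')|^2>\sqrt\delta$.

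We run several independent rounds. In a round with $p=1/\iota$ and $\gamma\ge1/h$, apply (7) with $u=\log^2K$. With overwhelming probability, simultaneously for any polynomial number of sets $E$ fixed before the round,
$$\#\{\text{survivors in }E\}\le\Delta(1+\bar\nu_E)/2. \tag{10}$$

*Step 1: the survivors are locally sparse.* Run a round with parameters $(m,1/h,1/\iota)$, and let $X_0$ be its set of survivors. For a batch of intensity $m$, with matrix $G$ and projection $\Pi$ as in (8),
$$G_E\preceq2\Pi G_E\Pi+4\iota(I-\Pi)\preceq2\Pi G_E\Pi+TG/\lambda .$$
It follows that $\nu_E\le\operatorname{tr}(\Pi G_E)/\kappa$, and so $\bar\nu_E\le\delta|E|/\kappa$.

Similarly, $aa^*\preceq2\|\Pi a\|^2I+2G/\lambda$. Apply this to a sub-batch of intensity $m$. A point $t$ can survive only if $\|\Pi a(t)\|^2>\kappa$, so
$$\mathbb E|X_0|\le\delta|\Omega|/\kappa\le\delta^{1-\beta-o(1)}K. \tag{11}$$

A ball of radius $1$ in the graph has at most $1+\delta^{-1/2}$ points, and thus has $\bar\nu_E\le1$. By (10), it contains at most $\Delta$ points of $X_0$.

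For $t\in\Omega$ and $1\le i\le1+\log_2|\Omega|$, consider the set of $t'$ with $2^{-i}\sqrt\delta<|Q(t,t')|^2\le2^{1-i}\sqrt\delta$. It has at most $2^i/\sqrt\delta$ points. By (10), its survivors contribute at most $\Delta(\sqrt\delta+\delta/\kappa)$ to $\sum_{t'}|Q(t,t')|^2$. All smaller entries together contribute at most $\sqrt\delta$. Hence, with overwhelming probability, for every $t\in\Omega$,
$$\sum_{t'\in X_0:\ |Q(t,t')|^2\le\sqrt\delta}|Q(t,t')|^2\le\delta^{1/2-o(1)}. \tag{12}$$

*Step 2: the graph breaks into small components.* Put $\mu=4\lceil2\log_2\Delta\rceil=O(h)$. Run $\lceil\log_2\Delta\rceil$ further rounds with parameters $(\mu,1/2,1/\iota)$. Let $X_i$ be the set of points of $X_0$ that survive the first $i$ of them.

If $|E|\le\Delta^2$, then $\bar\nu_E\le1$ in these rounds. Indeed, the points of $E$ with $aa^*\preceq B_\omega$ contribute at most $TB_\omega$ to $G_E$. So $\nu_E$ is at most the number of other points, whose mean is at most $1$ by Lemma IV.1.

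We claim that, with overwhelming probability, all balls of radius $2^i$ in the graph induced on $X_i$ have at most $\Delta$ points. Step 1 proves this for $i=0$. If it holds for $i$, then balls of radius $2^{i+1}$ in $X_i$ have at most $\Delta^2$ points. They are fixed before the next round, so by (10) each retains at most $\Delta$ points. This proves the claim. After the last of these rounds the radius is at least $\Delta$, so every connected component has at most $\Delta$ points.

*Step 3: most components become small enough for (9).* Run one more round, with parameters $(\mu,1/2,h/\iota)$. Apply (7) to each component, with $u=\Lambda$. We have $\log(1+\Delta/\kappa)/\log T\le5$. So, except with probability $2\delta$, the component retains at most
$$\frac{2\iota}h\big(\Lambda+5(1+2\Lambda)\big)\le\frac{24\iota\Lambda}h\le\frac{k\iota}{40}$$
points. Let $X$ be the set of points that survive all rounds. Let $X'\subset X$ consist of the points in components that exceed this bound. Given the earlier rounds, $|X'|$ has mean at most $2\delta|X_0|$.

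On $X\setminus X'$, write $Q$ as its block diagonal part, with one block per component, plus a Hermitian remainder $R$. The blocks have norm at most $1-\eta$ by (9). By (12), $\|R\|_F^2\le\delta^{1/2-o(1)}|X_0|$.

*Step 4: the signal is controlled outside $X$.* Let $B$ be the sum of $B_\omega+G_{\tilde\omega}$ over all rounds. Then $a(t)a(t)^*\preceq8T^2B$ for $t\in\Omega\setminus X$. Draw one last subset $\hat\omega\subset\Omega$ with $p=1/\iota$, and consider
$$G_{\hat\omega\setminus X}+8T^2(\log^2K)B.$$
After conjugation by the inverse square root of its mean, each random summand has norm at most $1/\log^2K$. The deterministic term can be split into equally small pieces. By (4), with overwhelming probability,
$$G_{\Omega\setminus X}\preceq2\iota\big(G_{\hat\omega}+8T^2(\log^2K)B\big).$$

Let $\omega^*$ be the union of all batches and subsets drawn in Steps 1–4. Without the conditioning on $\Omega$, the union of the subsets is a batch of intensity $O(h)$, independent of the other batches. So $\omega^*$ is a batch of intensity at most $m/(1-1/h)+C_1h^2$. The last display gives
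$$G_{\Omega\setminus X}\preceq\delta^{-o(1)}\kappa^{-1/2}\big(\kappa I+G_{\omega^*}/\lambda\big). \tag{13}$$

*Step 5: counting small eigenvalues.* Let $\mathcal N$ be the span of the eigenvectors of $G_{\omega^*}$ with eigenvalue below $\lambda\kappa$. For $v\in\mathcal N$, put $y=(a(t)^*v)_{t\in\Omega}$ and $x=y\mathbf 1_X$. Since $\|y\|\ge\|v\|$, (13) gives $\|x-y\|^2\le\delta^{\beta/2-o(1)}\|y\|^2$.

Suppose that $y$ vanishes on $X'$, and that $x$ is orthogonal to the eigenvectors of $R$ with eigenvalue above $\eta/2$. These are at most $|X'|+4\|R\|_F^2/\eta^2$ linear conditions on $v$. Using $Qy=y$, we get
$$\frac\eta2\|x\|^2\le x^*(I-Q)x=\|(I-Q)(x-y)\|^2\le\delta^{\beta/2-o(1)}\|y\|^2 .$$
As $\eta=\delta^{o(1)}$, this yields $\|y\|^2\le\delta^{\beta/2-o(1)}\|y\|^2$, and so $v=0$. Therefore $\dim\mathcal N\le|X'|+4\|R\|_F^2/\eta^2$.

Take expectations, using (11) and bounding $\dim\mathcal N$ by $K$ on the exceptional events. Since $\delta\ge K^{-b}$, those events are negligible, and
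$$\mathbb E\dim\mathcal N\le\delta^{3/2-\beta-o(1)}K\le\delta^{5/4}K.\qquad■$$

**Theorem IV.1.** *There is an absolute constant $C_2$ such that the following holds for all $\beta,b>0$ and $K\ge K_0(\beta,b)$. Let $S$ be any set of $K$ integers, and let $t_1,\dots,t_M$ be independent and uniform on $\mathbb T$, with $M\ge C_2K(\log\log K)^3$. Then the matrix $A_S=(e(nt_m))_{m\le M,\,n\in S}$ satisfies*
$$\mathbb P\big(\sigma_{\min}^2(A_S)<K^{1-\beta}\big)\le K^{-b}.$$

*Proof:* Let $\lambda_0=e^{-h^2}/4$ and $m_0=4\lceil2h^2\rceil$, and let $\Pi$ correspond to the eigenvalues below $\lambda_0$. If $aa^*\preceq\lambda_0I+G$, then testing against $\Pi a$ gives $\|\Pi a\|^2\le2\lambda_0$. By Lemma IV.1 and (8), the triple $(m_0,\lambda_0,e^{-h^2})$ is admissible.

Put $b'=b+2$ and $\beta'=\min(\beta,1)/(10b')$. Apply Lemma IV.5 with these parameters until $\delta<K^{-b'}$. This takes at most $5h$ steps, so the final intensity is
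$$m\le(1-1/h)^{-5h}(m_0+5C_1h^3)=O(h^3).$$
The values of $\log(1/\delta)$ at which the lemma is applied form a geometric sequence with sum at most $5b'\log K$. The final threshold is thus at least $\lambda_0K^{-5b'\beta'}\ge K^{-\beta}$. The probability that some eigenvalue lies below it is at most $K^{1-b'}$.

Finally, $M\ge2mK$ independent points can be coupled to contain a batch of intensity $m$, except with probability $e^{-\Omega(K)}$. ■

Theorem IV.1 involves no signal model and no bound on the frequencies.

### B. Unknown support

Assume (2), and put $\zeta=\varepsilon/60$. Constants may now depend on $\varepsilon$ and $J$. Divide the antennas into subarrays of size
$$M_0=\lceil3C_2\zeta^{-1}K(\log\log N)^3\rceil .$$
On each subarray, Theorem IV.1 applies to every fixed set of between $K$ and $3K/\zeta$ directions. We will use a bounded number of subarrays.

The failure probability in Theorem IV.1 is too large for a union bound over supports. The next two lemmas give a weaker estimate that holds for all competing supports at once.

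**Lemma IV.6.** *With overwhelming probability, the matrix $A$ of one subarray satisfies*
$$\|A_U^*A_U/M_0-I\|_F^2\le5|U|^2/M_0\quad\text{for all }U\text{ with }|U|\ge\sqrt K .$$

*Proof:* Put $\psi(0)=0$ and $\psi(n)=|\sum_me(nt_m)|^2/M_0$ for $n\ne0$. We must show that $\psi(n-n')$ has average at most $5$ over $U\times U$. By Hoeffding's inequality, $\psi(n)\le\log^2N$ for all $|n|<N$ with overwhelming probability.

Let $q=\lceil\log^2N\rceil$. Call two $q$-tuples $x,y$ of directions *separated* if the $q^2$ differences $x_i-y_j$ are distinct and nonzero. For separated tuples, $V(t)=(e((x_i-y_j)t))_{i,j}$ has mean zero, identity covariance and norm $q$. So $\xi=\|\sum_mV(t_m)\|$ has mean at most $q\sqrt{M_0}$. Bousquet's inequality [16] gives
$$\mathbb P(\xi\ge\mathbb E\xi+u)\le\exp\Big(-\frac{u^2}{2(M_0+2q\,\mathbb E\xi)+2qu/3}\Big).$$
With $u=q\sqrt{M_0}$, the right side is at most $e^{-q^2/3}$. There are at most $N^{2q}$ pairs of tuples. With overwhelming probability, then, $\psi(x_i-y_j)$ has average at most $4$ over $(i,j)$ for every separated pair.

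Now fix $U$, and draw the entries of $x$ and $y$ independently from $U$. They fail to be separated with probability at most $2q^4/|U|$. The average over $U\times U$ is therefore at most $4+2q^4\log^2N/\sqrt K\le5$. ■

Let $A'$ be the matrix of the first two subarrays together. Let $P_{S'}^\perp$ project onto the orthogonal complement of the range of $A'_{S'}$.

**Lemma IV.7.** *Fix $S$. With overwhelming probability there is a set $F$, depending only on $S$ and the array, with $F\cap S=\emptyset$, $|F|\le2K/\zeta$, and the following property. Let $|S'|=K$, $\ell=|S'\setminus S|\ge2\sqrt K$ and $\ell_0=|S'\setminus(S\cup F)|$. Then $P_{S'}^\perp A'_{S\setminus S'}$ has at least*
$$r=(1-5\zeta)\max(\ell_0,\ell-\ell_0)$$
*singular values that are at least $K^{(1-\zeta)/2}/4$.*

*Proof:* Let $A$ be the matrix of the first subarray, and let $P$ project onto the range of $A_S$. Let $F$ be the set of $n\notin S$ with $\|PA_{\{n\}}\|^2\ge\zeta M_0$. The trace of $PA_FA_F^*/M_0$ is at most the sum of the $K$ largest eigenvalues of $A_F^*A_F/M_0$. If $|F|\ge\sqrt K$, Lemma IV.6 therefore gives
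$$\zeta|F|\le K+|F|\sqrt{5K/M_0}.$$
Hence $|F|\le2K/\zeta$. By Theorem IV.1, we may assume $\sigma_{\min}^2\ge K^{1-\zeta}$ for the columns $S$ on the first subarray, and for the columns $S\cup F$ on the second.

We show that $\|A'v\|\ge K^{(1-\zeta)/2}\|v\|/4$ on a subspace of $\mathbb C^{S\cup S'}$ of dimension at least $K+r$. This suffices, because $A'_{S\cup S'}$ and $P^\perp_{S'}A'_{S\cup S'}$ differ by a matrix of rank at most $K$. If $\ell-\ell_0\ge\ell_0$, take the coordinates in $S\cup(S'\cap F)$.

Otherwise put $U=S'\setminus(S\cup F)$, so that $|U|=\ell_0\ge\sqrt K$. By Lemma IV.6, at most $80\ell_0^2/M_0\le\zeta\ell_0$ eigenvalues of $A_U^*A_U/M_0$ lie outside $[3/4,5/4]$. By the definition of $F$, at most $4\zeta\ell_0$ eigenvalues of $A_U^*PA_U/M_0$ exceed $1/4$. So on a subspace of $\mathbb C^U$ of dimension at least $r$,
$$\|(I-P)Ag\|^2\ge\tfrac12M_0\|g\|^2,\qquad\|Ag\|^2\le\tfrac54M_0\|g\|^2 .$$
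Let $v=f+g$, with $f\in\mathbb C^S$ and $g$ in this subspace. Then $\|g\|^2\le2\|Av\|^2/M_0$ and $\|Af\|\le3\|Av\|$. Hence $\|v\|^2\le11K^{\zeta-1}\|Av\|^2$. ■

The random phases enter only through the following estimate.

**Lemma IV.8.** *Let $H$ have $\ell$ columns and at least $r$ singular values that are at least $s>0$, where $r$ is an integer. Let $\theta\in\mathbb C^\ell$ have independent uniform phases and fixed moduli at least $\theta_{\min}$. Then, for an absolute constant $C$,*
$$\mathbb Ee^{-\|H\theta\|^2}\le C^\ell(s\theta_{\min})^{-r}.$$

*Proof:* By the Cauchy–Binet formula, some $r$ columns have Gram determinant at least $2^{-\ell}s^{2r}$. Condition on the other coordinates of $\theta$. After a unitary change of rows, these $r$ columns are upper triangular, with positive diagonal entries $x_1,\dots,x_r$ whose product is at least $2^{-\ell/2}s^r$.

For uniform $\phi$, any $x>0$ and any $z\in\mathbb C$, we have $\mathbb E\exp(-|xe^{i\phi}-z|^2)\le C/x$. Integrate out the first coordinate, which occurs only in the first row, then the second, and so on. The $i$th step contributes a factor at most $C/(x_i\theta_{\min})$. ■

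Let $\hat S$ be the maximum likelihood estimate of [1], computed from the data $Y'$ of the first two subarrays. It minimizes $\|P^\perp_{S'}Y'\|_F$ over $|S'|=K$.

**Lemma IV.9.** *With overwhelming probability, $|S\setminus\hat S|\le K^{1-\zeta}$.*

*Proof:* Fix an array for which Lemma IV.7 holds. With overwhelming probability the noise satisfies $\|Z'\|_F^2\le4JM_0$. On this event, $\hat S=S'$ implies
$$\|P_{S'}^\perp A'_{S\setminus S'}\Theta_{S\setminus S'}\|_F^2\le4\|Z'\|_F^2\le16JM_0. \tag{14}$$

Let $\ell\ge K^{1-\zeta}$. Apply Lemma IV.8 to each snapshot, with $H=\sqrt{\ell/M_0}\,P^\perp_{S'}A'_{S\setminus S'}$. By Lemma IV.7 and (2), we may take $s\theta_{\min}\ge N^{\varepsilon/2}(N/K)^{1/J}$. By Markov's inequality, (14) has probability at most
$$C^\ell\big(N^{\varepsilon/2}\,N/K\big)^{-r}.$$
The number of supports with given $\ell$ and $\ell_0$ is at most
$$\binom K\ell\binom{|F|}{\ell-\ell_0}\binom N{\ell_0}\le\Big(\frac{eK}\ell\Big)^{2\ell}\Big(\frac{2eK}{\zeta\ell}\Big)^{\ell}\Big(\frac NK\Big)^{\ell_0}\le C^\ell N^{3\zeta\ell}\Big(\frac NK\Big)^{\ell_0}.$$
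We have $r\ge\ell/3$ and $\ell_0-r\le5\zeta\ell$. The product of the two bounds is thus at most $(CN^{8\zeta-\varepsilon/6})^\ell=(CN^{-\varepsilon/30})^\ell$. Summing over $\ell\ge K^{1-\zeta}$ and $\ell_0\le\ell$ proves the lemma. ■

It remains to find the few sources that $\hat S$ misses.

**Theorem IV.2.** *Fix $\varepsilon$ and $J$. Consider the continuous array and the random-phase model (1), and assume (2). There is a constant $C=C(\varepsilon,J)$ such that*
$$M\ge CK(\log\log N)^3$$
*antennas suffice for reliable support recovery. The error probability tends to zero faster than every power of $1/N$, uniformly over supports and moduli.*

*Proof:* Condition on the signal and on an estimate $\hat S$ that satisfies Lemma IV.9. Let $\theta$ be the first snapshot. We maintain a list $L\supset\hat S$ with $|L|\le2K$, starting from $L=\hat S$. Let $\rho=\|\theta_{S\setminus L}\|^2$ be the energy that it misses. Each update uses two fresh subarrays, and all bounds below hold with overwhelming probability.

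On the first subarray, let $v$ be the least squares fit supported on $L$. The quantity $\|A\theta_{S\setminus L}\|^2$ is a sum of $M_0$ independent terms in $[0,K\rho]$, each with mean $\rho$. By (4) it is at most $K\rho\log^2N$. The noise has energy at most $2M_0$, and Theorem IV.1 gives $\sigma_{\min}^2(A_L)\ge K^{1-\zeta/4}$. Therefore
$$\|\theta-v\|^2\le\rho+2K^{\zeta/4-1}\big(K\rho\log^2N+2M_0\big)\le K^{\zeta/3}(\rho+1).$$

On the second subarray, fix a direction $n$. The variables $(y_m-(Av)_m)e(-nt_m)$ are independent, with mean $\theta_n-v_n$ and second moment $\|\theta-v\|^2+1$. Average them in $\lceil\log^2N\rceil$ groups, take the medians of the real and imaginary parts, and add $v_n$. By the inequalities of Chebyshev and Hoeffding, the resulting estimate $\tilde\theta$ satisfies
$$\|\tilde\theta-\theta\|_\infty\le\tau,\qquad\tau^2=K^{\zeta/2-1}(\rho+1).$$

Let $L'$ index the $K$ largest entries of $\tilde\theta$ in modulus, and replace $L$ by $\hat S\cup L'$. If $n\in S\setminus L'$, then $L'$ contains a direction outside $S$, so $|\theta_n|\le2\tau$. Since $\hat S$ misses at most $K^{1-\zeta}$ sources, the new missed energy is at most
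$$4\tau^2K^{1-\zeta}=4K^{-\zeta/2}(\rho+1).$$

Initially $\rho\le N^{1+2/\varepsilon}$, and $K\ge N^\varepsilon$. So $\rho\le1$ after a number of updates that depends only on $\varepsilon$. In the next update,
$$4\tau^2\le8K^{\zeta/2-1}<N^{2\varepsilon}/K\le\theta_{\min}^2,$$
which forces $L'=S$. We output this set.

The total failure probability is smaller than every power of $1/N$. Since $\|\hat{\mathbf s}-\mathbf s\|^2\le N^3$ always, the recovery is reliable. ■

The table summarizes the results for $K=N^{\alpha+o(1)}$ with $2/(J+2)<\alpha<1$, $\theta_{\min}=\Theta(1)$ and $\theta_{\max}=K^2\theta_{\min}$.

| | Necessary | Sufficient |
|---|---|---|
| Conditions stated in [1], $J=1$ | $K$ | $\Theta(K\log N)$ |
| On-grid array, random phases, $(K+1)\mid N$ | $(1-o(1))K\log K$ | not treated |
| Continuous array, random phases | $\Omega(K)$ | $O(K(\log\log N)^3)$ |

## V. Conclusion

For random-phase sources that satisfy (2), the sufficient number of antennas in [1] falls from order $K\log N$ to order $K(\log\log N)^3$. When $K\le N^{1-\varepsilon}$, no array can improve on this by more than order $(\log\log N)^3$. The gain depends on placing the antennas off the half-wavelength grid, since random DFT rows can need $(1-o(1))K\log K$ antennas on the same class.

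Three questions remain open. We do not know whether the factor $(\log\log N)^3$ can be removed, whether the bound holds for worst-case phases, or whether it holds with one snapshot and constant $\theta_{\min}$ when $K\le N^{2/3}$.
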